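# OPEN-MINDED IMMODESTY

Claude

*Autonomous unpublished manuscript*

Lewis called an inductive method *immodest* if, by its own estimate, no rival is more accurate. On what evidence can a method be both immodest and *open-minded*, excluding no region of relative frequencies in advance? I keep Lewis's measure of accuracy, mean square error on test samples of size $t\ge 1$, and admit all exchangeable methods as rivals. In an infinite universe with at least three kinds, a sample of $s\ge 1$ things leaves some open-minded method immodest iff $t+2\le s/g$, where $g$ is the greatest common divisor of the observed counts. If only methods that treat the kinds alike compete, and $s\ge 2$, the bound is $s$, unless the sample is equally divided among all the kinds with at most one thing left over; then it is the number of kinds. I also find the bounds for two kinds, and prove counterparts for large finite universes.

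Suppose you have examined a sample, and a colleague is about to investigate the same universe afresh. She will see a sample of her own, but not yours. You are to choose her inductive method, and you want her estimates to be accurate. You use your own method, on your own evidence, to estimate how well each candidate would serve her. Will your method choose itself?

That is one way to read the test of immodesty in Lewis [8]. He proved that, under an approximate mean square error measure, exactly one of Carnap's λ-methods [2] passes it. But on a *uniform* sample, one whose members are all of one kind, the survivor is the straight rule $\mathbf C_0$, which is certain beforehand that all things are alike. Lewis suggested two remedies: change the measure, or admit more methods.

The first remedy has been well explored. Spielman [10] showed that every λ-method is immodest if accuracy in circumstances excluded by the evidence is disregarded; see also [9]. Later work, such as that of Greaves and Wallace [5] and Joyce [6], uses strictly proper scores, under which every probability function recommends itself. Those results concern how you should go on from the evidence you have. They do not settle what you should hand to someone who lacks it. Closer to that problem is the empirical Bayes requirement, studied by Dardanoni and Demichelis [3], that a prior equal the average of the posteriors it yields. Our requirement will turn out to fix only finitely many moments, and so leaves more room.

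I shall try the second remedy. Mere existence of immodest methods is then of little interest, since a method already certain of the relative frequencies expects to make no error at all. What we should ask is this: *which samples allow a method to be immodest without being dogmatic?* So far as I know, the question has not been raised. The answer depends on the arithmetic of the sample. With three kinds and all exchangeable methods competing, the counts 50, 50, 0 allow no open-minded method to be immodest, for any positive size of test sample. The counts 51, 50, 0 allow infinitely many, for every size up to 99.

Let there be $k\ge2$ kinds, exclusive and exhaustive. For the present let the universe be an infinite sequence of things; we shall return to finite universes. Let $S$ be the simplex of vectors $p=(p_1,\dots,p_k)$ with $p_i\ge0$ and $\sum_i p_i=1$. Your evidence $e$ completely describes $s$ things, $s_i$ of them of kind $i$. Number the kinds so that $s_1\ge\dots\ge s_k$. Write $p^e=\prod_i p_i^{s_i}$, and likewise for other sample descriptions.

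A method is *exchangeable* if its initial probabilities are unchanged by permuting finitely many things. By de Finetti's theorem [4], it then gives each description $e$ the probability $\int p^e\,d\mu$, for a unique probability measure $\mu$ on $S$. This measure is its distribution for the limiting relative frequencies $r_1,\dots,r_k$. On evidence of positive probability the method proceeds by conditionalization; what it does on other evidence will not matter. Let $X$ be the class of exchangeable methods. Let $I$ be the class of *impartial* methods, those members of $X$ that are also unchanged by permuting the kinds. Both classes contain the λ-methods.

> (D1) An exchangeable method is *open-minded* iff its measure is positive on every nonempty relatively open subset of $S$.

The λ-methods with $0<\lambda<\infty$ are open-minded, and $\mathbf C_0$ is not. Fix $t\ge1$, and let $j$ range over the $k^t$ descriptions of $t$ things. Write $\mathbf E_{\mathbf C}$ for expectation according to $\mathbf C$. The accuracy of $\mathbf C$ at a world with relative frequencies $p$ is

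$$\mathbf A_t(\mathbf C)(p)=-\frac1k\sum_j\sum_i p^j\big(\mathbf E_{\mathbf C}(r_i\mid j)-p_i\big)^2. \tag{1}$$

For λ-methods this reduces to the formula Lewis uses, which is exact in an infinite universe. I take over his definition of immodesty.

> (D2) A member $\mathbf C$ of a class of methods is *immodest* in that class, on $e$, iff no member $\mathbf C'$ has $\mathbf E_{\mathbf C}(\mathbf A_t(\mathbf C')\mid e)>\mathbf E_{\mathbf C}(\mathbf A_t(\mathbf C)\mid e)$.

We shall first turn immodesty into a condition on the moments of $\mu$. We shall then see that an open-minded method can meet this condition just when $t+2$ does not exceed a number determined by the sample. Most of the work lies in computing that number.

If the class is $X$, let $L(p)=p^e$. If it is $I$, let $L(p)$ be the average of $p^e$ over all permutations of the coordinates. By a *polynomial on $S$* I mean a real polynomial in $k-1$ of the coordinates, the other being eliminated by $\sum_i p_i=1$; degrees are reckoned accordingly.

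Let $\mathbf C$ be an open-minded member of the class, with measure $\mu$. Put $z=\int L\,d\mu$ and $d\nu=L\,d\mu/z$. For every rival $\mathbf C'$,

$$\mathbf E_{\mathbf C}(\mathbf A_t(\mathbf C')\mid e)=\int\mathbf A_t(\mathbf C')\,d\nu .$$

In $X$ this is Bayes's theorem. In $I$ we may average over permutations, because $\mu$ and $\mathbf A_t(\mathbf C')$ are both symmetric. By (1), the integral is greatest exactly when the rival's estimate of each $r_i$ on each $j$ is $\int p^jp_i\,d\nu/\int p^j\,d\nu$. The method with measure $\nu$ makes these estimates, and it is an open-minded member of the class. So $\mathbf C$ is immodest iff

$$\frac{\int p^jp_i\,d\nu}{\int p^jp_i\,d\mu}=\frac{\int p^j\,d\nu}{\int p^j\,d\mu}\qquad\text{for all } i,j. \tag{2}$$

If (2) holds, the ratio of the two integrals of a monomial of degree $t+1$ is unchanged when one of its factors is replaced by another. Any two such monomials are connected by replacements of this sort, so the ratio is the same for all. It equals 1, since $(\sum_i p_i)^{t+1}=1$. These monomials span the polynomials on $S$ of degree at most $t+1$. Conversely, if $\mu$ and $\nu$ agree on all those polynomials, (2) holds. Hence $\mathbf C$ is immodest iff, for some real $z$,

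$$\int P\cdot(L-z)\,d\mu=0\quad\text{for every polynomial $P$ on $S$ of degree at most } t+1. \tag{3}$$

We may say "for some $z$" because taking $P=1$ forces the right value. In $X$, condition (3) says that $e$ is probabilistically irrelevant to the next $t+1$ things.

If $s=0$, or if $s=1$ and the class is $I$, then $L$ is constant and every open-minded member of the class is immodest. Set these cases aside. In the others $L$ is not constant: either it vanishes at the vertices of $S$ and is positive in the interior, or it is $p_1^s$, or it is $\sum_i p_i^s/k$ with $s\ge2$.

> (D3) A polynomial $P$ *matches* a function $F$ on a set $W$ iff $P$ is not the zero polynomial and $PF\ge0$ throughout $W$. The *sign degree* $\operatorname{sd}(F)$ of a nonconstant polynomial $F$ on $S$ is the least $n$ such that, for every real $z$, some polynomial of degree at most $n$ matches $F-z$ on $S$.

Since $F-z$ matches itself, $\operatorname{sd}(F)\le\deg F$.

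Suppose $\operatorname{sd}(L)\le t+1$. For any $z$, choose a matching $P$ of degree at most $t+1$. Then $P\cdot(L-z)$ is a nonzero polynomial, nonnegative on $S$. Its integral is positive for every open-minded method, so (3) fails.

For the converse we use a separation argument standard in the theory of moments (see [7]). Suppose that, for some $z$, no polynomial of degree at most $t+1$ matches $L-z$ on $S$. Take a basis $P_1,\dots,P_b$ of these polynomials, and put

$$\Phi=(L-z)\cdot(P_1,\dots,P_b).$$

No nonzero linear functional is nonnegative throughout $\Phi(S)$, so the origin is interior to the convex hull of $\Phi(S)$. There are therefore finitely many points of $S$ whose images *surround* the origin, by which I mean that it is interior to their convex hull.

Let $\mu_0$ be the uniform probability measure on $S$. For every sufficiently small $\varepsilon>0$, there is a probability measure $\rho$ on those finitely many points with

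$$\int\Phi\,d\rho=-\frac{\varepsilon}{1-\varepsilon}\int\Phi\,d\mu_0. \tag{4}$$

Then $\mu=\varepsilon\mu_0+(1-\varepsilon)\rho$ satisfies (3) and gives an open-minded method. If the class is $I$, average $\rho$ over permutations; this preserves (3), since $L$ is symmetric. Different values of $\varepsilon$ give different methods. Thus:

> (5) Some open-minded method is immodest iff $t+2\le\operatorname{sd}(L)$; and then infinitely many are.

To compute sign degrees we need one result from algebra. A nonconstant polynomial is *composite* if it has the form $u(H)$, where $H$ is a polynomial and $u$ is a polynomial in one variable of degree at least 2, complex coefficients being allowed. The following is a form of the Bertini–Krull theorem ([1], Theorem 1).

> (6) If a nonconstant polynomial $F$ is not composite, then $F-z$ is irreducible over the complex numbers for all but finitely many $z$.

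Irreducibility bears on matching in the following way.

> (7) Let $P$ and $F$ be real polynomials in a variable $w$ and further variables $y$, with $F$ irreducible. Let $Y$ be a set of values of $y$ on which no nonzero polynomial in $y$ vanishes identically. Suppose that for each $y\in Y$ there is an interval of values of $w$ on which $F$ takes both signs and $PF\ge0$. Then $F$ divides $P$.

For in each interval $F$ has a root at which it changes sign, and $P$ must vanish there. If $F$ did not divide $P$, Gauss's lemma would make them coprime as polynomials in $w$ over the rational functions of $y$. Clearing denominators, we would have polynomials $U,V$ such that $UP+VF$ is a nonzero polynomial in $y$ alone. But that polynomial would vanish on $Y$.

Now let $k\ge3$, and let $F$ be a nonconstant polynomial on $S$ that is not composite. By (6), choose $z$ strictly between its least and greatest values on $S$ so that $F-z$ is irreducible. Some segment in the interior of $S$ has $F-z$ positive at one end and negative at the other, and so do all nearby parallel segments. Take $w$ in their direction. By (7), every polynomial matching $F-z$ is a multiple of it. Hence:

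> (8) If $k\ge3$, a nonconstant polynomial on $S$ that is not composite has sign degree equal to its degree.

We shall twice use this test for being noncomposite.

> (9) Let $F$ be a product of nonconstant linear polynomials. Suppose any two of them are joined by a chain of these factors in which neighbors have a common zero. Suppose also that the multiplicities of the distinct factors have greatest common divisor 1. Then $F$ is not composite.

Indeed, if $F=u(H)$, then $F$ is a constant times a product of powers of the polynomials $H-a$, where $a$ ranges over the roots of $u$. For different $a$ these have no common zero. So all the linear factors divide the same $H-a$ and no other, and $u$ has only one root. Then $\deg u$ divides every multiplicity, and must be 1.

This disposes of $X$ when $k\ge3$. Let $g=\gcd(s_1,\dots,s_k)$ and $F=\prod_i p_i^{s_i/g}$, so that $L=F^g$. On $S$ the coordinates $p_i$ are pairwise nonproportional, and any two vanish together at some vertex. By (9) and (8), $\operatorname{sd}(F)=s/g$. For $z\ge0$ the functions $L-z$ and $F-z^{1/g}$ have the same sign throughout $S$, while for $z<0$ both $L-z$ and $F-z$ are matched by a constant. Therefore

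$$\operatorname{sd}(L)=s/g\qquad(\text{class } X,\ k\ge3). \tag{10}$$

Turn to $I$, still with $k\ge3$, and recall that $s\ge2$. Call the sample *balanced* if its counts are $(a,a,\dots,a)$ or $(a+1,a,\dots,a)$. In either case $a\ge1$, and $L$ is a positive multiple of $(p_1\cdots p_k)^a$; in the second case this is because $\sum_i p_i=1$. The preceding computation gives $\operatorname{sd}(L)=k$.

For an unbalanced sample we shall show that $L$ has degree $s$ and is not composite. Introduce independent variables $x_1,\dots,x_k$, with sum $\sigma$, and the homogeneous polynomial

$$M(x)=\sum_\pi x_{\pi(1)}^{s_1}\cdots x_{\pi(k)}^{s_k},$$

where $\pi$ ranges over all permutations. On $\sigma=1$ we have $M=k!\,L$. So $L$ has degree $s$ provided that $M$ does not vanish identically on $\sigma=0$. Now

$$M(1-k,1,\dots,1)=(k-1)!\,(1-k)^{s_k}\sum_i(1-k)^{s_i-s_k}.$$

Suppose the last sum is zero. Reducing modulo $k-1$, we find that the number of $i$ with $s_i=s_k$ is a positive multiple of $k-1$. Since $k\ge3$, it is exactly $k-1$. The remaining term must then equal $1-k$, so $s_1-s_k=1$, and the sample is balanced after all. Thus $\deg L=s$.

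Suppose next, for a contradiction, that $L=u(H)$ with $\deg u=d\ge2$ and $\deg H=h$. Then $s=dh$. Extend $H$ from $\sigma=1$ to a homogeneous polynomial of degree $h$. Factoring $u$ gives

$$M=c\prod_{l=1}^d(H-a_l\sigma^h),\qquad c\ne0. \tag{11}$$

If the sample is uniform, $M$ is a multiple of $\sum_i x_i^s$. Two homogeneous polynomials of positive degree in three or more variables have a common nonzero complex zero. At such a zero of the first two factors in (11), every partial derivative of $M$ vanishes. But this requires $x_i^{s-1}=0$ for all $i$, which is impossible.

If the sample is not uniform, $M$ vanishes at $v=(1,0,\dots,0)$. Subtracting a multiple of $\sigma^h$ from $H$, we may assume $H(v)=0$. Collecting the factors with $a_l=0$, we obtain

$$M=H^mF,\qquad 1\le m\le d,\qquad F=c'\sigma^{h(d-m)}\ \text{ wherever } H=0, \tag{12}$$

with $c'\ne0$. In particular $F(v)\ne0$. We shall repeatedly use the fact that, in any grading of the variables, the lowest part of a product is the product of the lowest parts, and similarly for the highest.

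*Suppose exactly two kinds were observed*, with counts $a\ge b\ge1$. The part of $M$ of lowest degree in $x_2,\dots,x_k$ is a positive multiple of $x_1^a(x_2^b+\dots+x_k^b)$. The sum in parentheses has no repeated factor, since such a factor would divide both $x_2^{b-1}$ and $x_3^{b-1}$. The lowest part of $H$ has positive degree in $x_2,\dots,x_k$, because $H(v)=0$. Hence $m=1$.

Choose a complex $\zeta$ with $\zeta^b=-1$, and substitute $x=(1,\zeta y,y,0,\dots,0)$. Up to a positive constant, $M$ becomes

$$(\zeta^a+1)\,y^a+(\zeta^a-1)\,y^{a+b}. \tag{13}$$

This is not the zero polynomial. It vanishes at $y=0$ to an order greater than $s/2$, since either $a>s/2$, or else $a=b$ and the first term disappears. As $F(v)\ne0$, the substitution must turn $H$ into a nonzero polynomial vanishing to that same order. But $H$ has degree $h\le s/2$, a contradiction.

*Suppose at least three kinds were observed.* Then $M$ vanishes on the plane $x_3=\dots=x_k=0$. Since $F$ does not vanish identically there, $H$ does. By (12), the part of $F$ of lowest degree in $x_3,\dots,x_k$ is therefore $c'(x_1+x_2)^{h(d-m)}$. The corresponding part of $M$ is

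$$x_1^{s_1}x_2^{s_2}+x_1^{s_2}x_2^{s_1}$$

times a nonzero polynomial in $x_3,\dots,x_k$. This contains $x_1+x_2$ as a factor at most once. So $h(d-m)\le1$.

If $h(d-m)=1$, then $H$ and $F$ are linear, and $m=s-1\ge2$. Since $H$ vanishes on our plane, it does not involve $x_1$. Thus $M$ has degree at most 1 in $x_1$, and by symmetry in every variable. That is impossible, since $H^2$ divides $M$.

If $h(d-m)=0$, then $M=cH^d$. The counts are not all equal, so choose $i$ with $s_i-s_{i+1}=n>0$. Give the variables positive integer weights that decrease strictly with the index, except that $x_i$ and $x_{i+1}$ weigh the same. In a term of $M$ of highest weight, a heavier variable cannot have a smaller exponent than a lighter one. The highest part of $M$ is therefore a monomial times $x_i^n+x_{i+1}^n$. This has a linear factor of multiplicity one, so it is not a $d$th power.

Every case is contradictory, so $L$ is not composite. By (8), and our earlier computation for balanced samples,

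$$\operatorname{sd}(L)=\begin{cases}k&\text{if the sample is balanced,}\\ s&\text{otherwise}\end{cases}\qquad(\text{class } I,\ k\ge3). \tag{14}$$

When $k=2$, the simplex is an interval. A matching polynomial must vanish wherever $L-z$ changes sign in the interior, and a suitably signed product of the corresponding linear factors does match. So $\operatorname{sd}(L)$ is the greatest number of such sign changes, as $z$ varies. In $X$, the function $L$ is strictly monotone if the sample is uniform, and otherwise rises once and falls once. The sign degrees are 1 and 2 respectively.

In $I$, put $\delta=s_1-s_2$ and $p_1=(1+\tanh\theta)/2$. Then $L=\cosh(\delta\theta)/(2\cosh\theta)^s$, an even function of $\theta$, and for $\theta>0$

$$\frac{d\log L}{d\theta}=\tanh\theta\left(\frac{\delta\tanh\delta\theta}{\tanh\theta}-s\right). \tag{15}$$

If $\delta\le1$, the fraction in parentheses is the constant $\delta<s$. If $\delta\ge2$, it falls strictly from $\delta^2$ to $\delta$, since its logarithmic derivative is $2\delta/\sinh 2\delta\theta-2/\sinh2\theta<0$. Hence on $\theta>0$ the function $L$ rises and then falls if $\delta<s<\delta^2$, and otherwise is strictly monotone. The sign degrees are 4 and 2 respectively.

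It remains to consider a universe of $N$ things, as Lewis did. Take $N\ge s+t+1$. An exchangeable method now has a probability measure $\mu$ on the finite set $S_N$ of those $p\in S$ for which every $Np_i$ is an integer. Call it *regular* if $\mu$ is positive at every point of $S_N$. Call it *$\varepsilon$-open* if every point receives at least $\varepsilon/|S_N|$. The second notion lets us demand a fixed amount of open-mindedness as the universe grows.

Write $(n)_a=n(n-1)\cdots(n-a+1)$. Given relative frequencies $p$, the probability of $e$ is

$$[p]^e=\frac{\prod_i(Np_i)_{s_i}}{(N)_s}.$$

Replace $p^j$ by $[p]^j$ in (1); this gives the exact mean square error over Lewis's estimating tasks. Define $L_N$ from $[p]^e$ as we defined $L$ from $p^e$.

A regular method is immodest iff it satisfies (3) with $L_N$ in place of $L$. The earlier argument needs only two adjustments. First, if $ji$ extends a description $j$ of $t$ things by a thing of kind $i$, and $j_i$ is the count of that kind in $j$, then

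$$[p]^{ji}=[p]^j\,\frac{Np_i-j_i}{N-t}.$$

So $\mu$ and $\nu$ yield the same estimates iff (2) holds with $[p]^{ji}$ and $[p]^j$ in place of $p^jp_i$ and $p^j$. (All these integrals are positive, by our choice of $N$.) Second, the polynomials $[p]^{ji}$ sum to 1 and span the polynomials of degree at most $t+1$. For by summing them we obtain the probabilities of all shorter descriptions, and among the descriptions of at most $t+1$ things that omit kind $k$ we find each monomial in $p_1,\dots,p_{k-1}$ of degree at most $t+1$ as a leading term.

In particular, every regular method is immodest on empty evidence. Here I differ from a remark in [8], made about an exact formula that is not stated there.

Now $L_N\to L$ uniformly on $S$. Suppose $t+2\le\operatorname{sd}(L)$. Take the finitely many points used in (4), approximate them by points of $S_N$, and replace $L$ by $L_N$ in $\Phi$. The new images converge to the old, so for all large $N$ their convex hull contains a fixed ball about the origin. The integrals of $\Phi$ against the uniform measures on $S_N$ are bounded. So (4) can be solved with these measures as $\mu_0$, and with one $\varepsilon>0$ for all large $N$. This gives immodest $\varepsilon$-open methods.

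Conversely, suppose there are immodest $\varepsilon$-open methods for one $\varepsilon>0$ and infinitely many $N$. A subsequence of their measures converges weakly on $S$. The limit satisfies (3), and is at least $\varepsilon$ times the uniform measure. By (5), $t+2\le\operatorname{sd}(L)$.

Bare regularity gives a different answer. Let $k\ge3$, and put $D^*=s$, with two exceptions: $D^*=1$ for a uniform sample in $X$, and $D^*=s-1$ for the counts $(a+1,a,\dots,a)$ in $I$. We shall see that, for all large $N$, some regular method is immodest iff $t+2\le D^*$.

For large $N$, the function $L_N$ is not constant on $S_N$. For a uniform sample in $X$ it is a nondecreasing function of $p_1$. It thus has positive covariance with $p_1$ under any regular method, contrary to (3). For the counts $(a+1,a,\dots,a)$ in $I$, direct summation gives $L_N=[p]^{e'}/k$, where $e'$ has counts $(a,\dots,a)$. So, apart from uniform samples in $X$, we always have $\deg L_N\le D^*$. If $D^*\le t+1$, we can then take $P=L_N-z$, and (3) fails for every regular method.

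Suppose instead that $t+2\le D^*$. Unbalanced samples in $I$ have been dealt with, since for them $D^*=\operatorname{sd}(L)$. For a balanced sample in $I$, the symmetric function $L_N$ is a multiple of $[p]^{e'}$, where $e'$ is a nonuniform sample of size $D^*$. So it suffices to treat a nonuniform sample in $X$, with $t+1<s$, and to average over permutations where necessary.

Use the coordinates $x=Np_1$ and $p_3,\dots,p_k$. This change of coordinates preserves degrees. Uniformly on bounded sets of the new coordinates, $N^{s_1}L_N$ tends to

$$G=(x)_{s_1}\,(1-p_3-\dots-p_k)^{s_2}\,p_3^{s_3}\cdots p_k^{s_k}. \tag{16}$$

The polynomial $G$ has degree $s$. It satisfies the hypotheses of (9): the factor $x$ has multiplicity one, and each factor involving $x$ shares a zero with each factor not involving $x$, of which there is at least one because $s_2\ge1$. By (6), choose $z>0$ with $G-z$ irreducible.

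Let $W$ be the set where $x$ is a nonnegative integer and $p_3,\dots,p_k$ are nonnegative with sum at most 1. Confine each of $p_4,\dots,p_k$, if there are any, to the interval between $1/(4k)$ and $1/(2k)$. For all sufficiently large integers $x$, uniformly in these values, $G-z$ is positive at $p_3=1/4$ and negative at $p_3=1-p_4-\dots-p_k$. No nonzero polynomial in $x,p_4,\dots,p_k$ vanishes at all the values thus allowed. By (7), with $w=p_3$, no polynomial of degree less than $s$ matches $G-z$ on $W$.

Form $\Phi$ from $G-z$ and the monomials of degree at most $t+1$ in the new coordinates. As before, the images of finitely many points of $W$ surround the origin. Approximate each by a point of $S_N$, keeping $x$ and replacing $p_i$ by $\lfloor(N-x)p_i\rfloor/N$ for $i\ge3$. Replace $G$ by $N^{s_1}L_N$. For large $N$ the images still surround the origin. So (4), with $\mu_0$ uniform on $S_N$ and $\varepsilon$ now depending on $N$, gives a regular immodest method.

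We have now established all the parts of the following.

> *Theorem*: Let there be $k\ge2$ kinds, and let accuracy be measured by exact mean square error on test samples of size $t\ge1$. Let the competing methods be the exchangeable methods $X$ or the impartial methods $I$. Let $e$ describe a sample of size $s$, with $s\ge1$ for $X$ and $s\ge2$ for $I$. Let $g$ be the greatest common divisor of the counts and, when $k=2$, let $\delta$ be their absolute difference. Define $D$ by this table.
>
> | | Class $X$ | Class $I$ |
> |---|---|---|
> | $k\ge3$ | $s/g$ | $k$ if the sample is balanced; otherwise $s$ |
> | $k=2$ | 1 if the sample is uniform; otherwise 2 | 4 if $\delta<s<\delta^2$; otherwise 2 |
>
> (a) In an infinite universe, some open-minded method is immodest on $e$ iff $t+2\le D$; and then infinitely many are.
>
> (b) If $t+2\le D$, there is an $\varepsilon>0$ such that, in every sufficiently large finite universe, some $\varepsilon$-open method is immodest on $e$. If $t+2>D$, then for each $\varepsilon>0$ there is no such method in any sufficiently large finite universe.
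>
> (c) If $k\ge3$, then in every sufficiently large finite universe some regular method is immodest on $e$ iff $t+2\le D^*$. Here $D^*=1$ for a uniform sample in $X$; $D^*=s-1$ for the counts $(a+1,a,\dots,a)$ in $I$; and $D^*=s$ otherwise.

The theorem gives Lewis's second remedy a real success. With three or more kinds, a uniform sample of at least $t+2$ things no longer drives an impartial inquirer to the straight rule. Take $k=3$, $t=1$, and three things of one kind. For an impartial method, (3) says just that $\sum_i p_i^2$ and $\sum_i p_i^3$ have covariance zero. Under the uniform measure their covariance is $3/140$. Now divide half the probability equally among the permutations of $(2/3,1/6,1/6)$, and half among those of $(3/5,2/5,0)$. The two sums take the values $(1/2,\,11/36)$ and $(13/25,\,7/25)$, so their covariance is negative. Some proper mixture of this measure with the uniform one has covariance zero. It gives a method that is impartial, open-minded, and immodest.

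But the success is incomplete. In either class, for every $k$ and $t$, a sample of two things leaves no open-minded method immodest. For impartial methods with $k\ge3$ and $t=1$, samples of size two are the only ones that do so. And with only two kinds, no uniform sample of two or more things is ever rescued.

Nor does more evidence steadily help. Among impartial methods with three kinds, the counts 100, 100, 99 allow every $t$ up to 297. One more thing of the third kind brings the limit down to 1. In $X$ the instability is worse, for no open-minded method is immodest both on $e$ and on the result of adding one thing to it. If the new thing is of kind $i$, then (3) would require both estimates of $r_i$ to equal the initial estimate. But the second exceeds the first by the variance of $r_i$ on $e$ divided by its mean on $e$, and that is positive.

One might blame the arithmetic on the infinite universe. Parts (b) and (c) show how far that is right. On the counts 50, 50, 0, with $t\le98$, every large finite universe has a regular method immodest in $X$. But these methods cannot retain any fixed share of the uniform measure as the universe grows. The greatest common divisor marks where a fixed amount of open-mindedness becomes impossible.

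One might instead blame the squared error. But suppose we score a method by its probabilities for the next thing after each test sample. Use any strictly proper score, that is, one whose expectation under each distribution is uniquely maximized by reporting that distribution. Assume it is finite on strictly positive reports and, for class $I$, that it treats the kinds alike. The best report after $j$ is again the one made by $\nu$. So we arrive at (2) once more, and part (a) stands unchanged.

In sum, I have asked which samples let an open-minded method recommend itself for a fresh inquiry, and have answered for the exchangeable and for the impartial methods. With at least three kinds and an infinite universe, the answer turns in the first class on the sample size divided by the greatest common divisor of the counts. In the second it turns on the sample size and on whether the sample is balanced. Enlarging Carnap's class does supply open-minded immodest methods on some samples where Lewis found only the straight rule. Neither enlargement supplies them on all.
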